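# The exact capacity of a perceptron with a prescribed weight distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many associations can a neuron store when the distribution of its synaptic weights is fixed in advance? A replica-symmetric calculation by Zhong, Sorscher, Lee and Sompolinsky expresses the answer through the Wasserstein distance $W$ between that distribution and the standard normal law. It is known to fail for some distributions. We determine the capacity rigorously for every distribution with finite second moment, every real margin and any finite number of synaptic populations. The answer is an infimum of ratios of two one-dimensional control problems, and the Wasserstein formula is its simplest trial value. Below capacity, all patterns can be stored by rearranging a given list of weights. We then show that the Wasserstein formula overestimates the capacity by at most a factor $4\ln 2$ at zero margin, and that this factor is optimal. We also find the sharp exponent of the capacity loss near the normal law. At zero margin the worst-case loss is of order $W$, whereas replica symmetry predicts $W^2$.

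## 1 Introduction

Synaptic weights in cortex are far from normally distributed [1], and weights in hardware take only a few values. The perceptron is the simplest model in which the cost of such structure can be measured. Without constraints, its capacity at margin $\kappa\ge0$ is Gardner's value [2, 3]
$$\alpha_0(\kappa)=1/\mathbb E(\kappa-z)_+^2,\qquad z\sim\mathcal N(0,1).$$
Zhong, Sorscher, Lee and Sompolinsky [4] required the weights to follow a law $Q$ with unit second moment. Assuming replica symmetry, they obtained
$$\alpha_{\rm RS}(\kappa,Q)=\alpha_0(\kappa)\big(1-\tfrac12W^2\big)^2,\qquad W=W_2\big(Q,\mathcal N(0,1)\big).\tag{1}$$
They observed that (1) cannot always hold. For binary weights at $\kappa=0$ it gives $4/\pi$, while the capacity is about $0.833$. That value was predicted in [5] and established in [6], with a computer-assisted final step. Other discrete weights were studied by the replica method in [7].

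Rigorous methods for non-convex models have since advanced considerably. Replica-symmetric formulas for generalized linear models were proved under a stability condition in [8]. The free energies of the Ising and spherical perceptrons with bounded potentials were found in [9] (see also [10]), and the same series of preprints treats the spherical threshold at negative margin. Non-convex Gaussian spin glasses were solved in [11–13]. These works do not give the storage threshold for a general weight distribution.

Here we find that threshold and use it to decide how much of the geometric picture behind (1) is correct. Section 2 states the capacity formula and compares it with (1), with optimal constants. Section 3 treats distributions close to the normal law, including weights of finite precision. All proofs are in the Appendix.

Several ingredients are borrowed. Our positive-temperature bounds adapt the proof in [9], which builds on [11, 14, 15], to sets of rearrangements. The concavity this requires is due to Chen, Ho and Issa [13]. Control and martingale formulations of related problems appear in [16–18]. Completing a solution with reserved coordinates goes back to [19] and to Ding and Sun [6], and we round by partial colouring [20], as in [21].

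## 2 Capacity

### 2.1 Learning with a fixed supply of weights

There are $P$ independent standard Gaussian patterns $\xi^\mu\in\mathbb R^N$ with independent labels $\zeta^\mu=\pm1$, and $P/N\to\alpha>0$. Let $A$ be the matrix with rows $\zeta^\mu\xi^\mu/\sqrt N$. A vector $w$ with $|w|^2=N$ *stores* the patterns if $Aw\ge\kappa$ coordinatewise.

The synapses belong to finitely many populations, for example excitatory and inhibitory. Population $s$ has fraction $g_s>0$ and prescribed law $Q_s$, with $\sum_sg_s\int w^2\,dQ_s=1$. We write $Q$ for the joint law of population and weight, and put
$$W^2=\sum_sg_sW_2\big(Q_s,\mathcal N(0,1)\big)^2,\qquad \rho=1-\tfrac12W^2\in[0,1].$$
Thus $\rho$ is the largest value of $\mathbb E[wz]$ over couplings in which $z$ is independent of the population. It is the Jacobian factor of [4], whose prediction for several populations is again $\alpha_0\rho^2$.

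A *template* for $Q$ is a sequence of vectors $\bar w^N\in\mathbb R^N$ with $|\bar w^N|^2=N$, whose coordinates are assigned to populations. We require that the fractions tend to $g_s$ and that the empirical law in population $s$ tends to $Q_s$ in $W_2$. Let $\Sigma_N$ be the set of rearrangements of $\bar w^N$ within populations.

### 2.2 Exact theory of capacity

The order parameter is a *profile*: a positive, nonincreasing, concave, piecewise linear function $\lambda$ on $[0,1]$. Let $\nu$ be the measure on $[0,1]$ with $\nu[t,1]=\lambda(t)$.

The energetic part is the least cost of steering a Brownian motion $B$ above the margin with a progressively measurable control $y$:
$$\mathcal E_\kappa(\lambda)=\inf\Big\{\mathbb E\int y_t^2\,\nu(dt)\ :\ B_1+\int y_t\,\nu(dt)\ge\kappa\ \text{ a.s.}\Big\}.\tag{2}$$

The entropic part is a dynamic transport problem. A *coupling* is a filtered probability space carrying an $(\mathcal F_t)$-Brownian motion $(B_t)_{t\ge0}$ and a pair $(s,w)$ of law $Q$, with $s$ measurable at time $0$. Put
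$$\sigma(t)=\frac{d}{dt}\mathbb E[wB_t],\qquad r(t)=\mathbb E\big[\mathbb E[w\mid\mathcal F_t]^2\big].$$
Here $\int\sigma\,dB$ is the projection of $w$ onto Wiener integrals, and $r$ is nondecreasing with values in $[0,1]$. Define
$$\mathcal J_Q(\lambda)=\sup_{\text{couplings}}\int_0^\infty\frac{\sigma(t)^2}{\lambda(r(t))}\,dt.\tag{3}$$

**Theorem 1.** *For any $Q$, any template and any $\kappa\in\mathbb R$, let*
$$\boxed{\ \alpha_c(\kappa,Q)=\inf_\lambda\frac{\mathcal J_Q(\lambda)}{\mathcal E_\kappa(\lambda)}\ }\tag{4}$$

*(i) If $\alpha<\alpha_c$, then with probability tending to one some $w\in\Sigma_N$ stores all the patterns.*

*(ii) If $\alpha>\alpha_c$, there is $\varepsilon>0$ such that, with probability tending to one, every $w$ within distance $\varepsilon\sqrt N$ of $\Sigma_N$ violates at least $\varepsilon N$ constraints.*

The threshold is therefore the same whether the weights must be an exact rearrangement of a given list or, as in [4], need only converge in law to $Q$.

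For the constant profile, $\mathcal E_\kappa(1)=1/\alpha_0(\kappa)$. Also $\mathcal J_Q(1)=\rho^2$, because $\|\sigma\|_{L^2}$ is the largest correlation of $w$ with a normalized Wiener integral. So (1) is the value of the ratio in (4) at $\lambda\equiv1$. The other profiles describe replica symmetry breaking.

### 2.3 Geometrical interpretation

The distance $W$ does not determine the capacity, but it determines it up to a constant factor. Write $H(x)=\mathbb P(z\ge x)$.

**Theorem 2.** *For every $Q$ and every $\kappa\in\mathbb R$,*
$$\frac{(1-\frac12W^2)^2}{2\ln(1/H(\kappa))}\ \le\ \alpha_c(\kappa,Q)\ \le\ \alpha_0(\kappa)\big(1-\tfrac12W^2\big)^2.\tag{5}$$
*For $Q=(1-\varepsilon)\delta_0+\varepsilon\delta_{1/\sqrt\varepsilon}$, the ratio of $\alpha_c$ to the lower bound tends to one as $\varepsilon\to0$. For $\kappa\ge0$, the upper bound is attained by $\mathcal N(\sqrt{1-\rho^2},\rho^2)$ for every $\rho\in[0,1]$.*

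The upper bound can also be obtained from Gordon's inequality [22]. The lower bound is an existence statement valid for all laws. At $\kappa=0$ the bounds read $\rho^2/(2\ln2)\le\alpha_c\le2\rho^2$. Two laws at the same distance from the normal law can thus have capacities whose ratio is arbitrarily close to $4\ln2\approx2.77$, and never larger.

## 3 Nearly normal distributions and finite synaptic precision

Formula (1) predicts a capacity loss of order $W^2$ near the normal law. The true worst-case loss is larger. For $\kappa\ge0$ put
$$\theta=\alpha_0(\kappa)H(-\kappa).$$
Since $1/\alpha_0=(1+\kappa^2)H(-\kappa)+\kappa e^{-\kappa^2/2}/\sqrt{2\pi}$, we have $\theta=1$ at $\kappa=0$ and $0<\theta<1$ for $\kappa>0$.

**Theorem 3.** *Fix $\kappa\ge0$. There are constants $c_\kappa,C_\kappa,h_\kappa>0$ such that:*

*(a) For every $Q$,*
$$\tfrac12\alpha_0W^2\le\alpha_0-\alpha_c(\kappa,Q)\le C_\kappa W^{2/(1+\theta)}.$$

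*(b) If the weights are supported on $h\mathbb Z$ with $h\le h_\kappa$, then*
$$\alpha_0-\alpha_c(\kappa,Q)\ge c_\kappa h^{2/(1+\theta)}.$$

As an example, round a standard normal variable to $h\mathbb Z$ and rescale it to unit second moment. Then $W\le h$, so the loss is of exact order $h^{2/(1+\theta)}$ and the exponent in (a) is optimal. At zero margin the loss is of order $h$, whereas (1) gives at most $2h^2$. In particular, at every $\kappa\ge0$, formula (1) gives the wrong order of magnitude for the loss for some laws arbitrarily close to the normal law.

## 4 Summary and Discussion

We have determined the storage threshold of a perceptron with an arbitrary prescribed weight distribution. The separation into an energetic and an entropic factor found in [4] survives inside an infimum over profiles. The Wasserstein distance controls the capacity in the precise senses of Theorems 2 and 3.

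Formula (4) is variational, and we do not evaluate it in closed form for general $Q$. The patterns are Gaussian throughout. Theorem 1 concerns the existence of solutions, and does not show that the DisCo-SGD algorithm of [4], or any efficient algorithm, finds them up to $\alpha_c$.

## Appendix

### Preliminaries

We write $\operatorname{av}$ for a uniform average, $z$ for a standard Gaussian variable or vector, and $\log$ for the natural logarithm. The operator norm of $A$ is $O(1)$, both in mean and with high probability.

For $0<\varepsilon\le1$, the set $\Sigma_n$ is covered by $(3/\varepsilon)^n$ balls of radius $\varepsilon\sqrt n$ centred in $\Sigma_n$. By symmetry,
$$\text{every such ball contains a fraction at least }(\varepsilon/3)^n\text{ of }\Sigma_n.\tag{6}$$

Take $0=m_0<\dots<m_k$ and $d\in[0,\infty)^{k+1}$. For $f:\mathbb R^n\to\mathbb R$, set
$$f_k=f,\qquad f_{l-1}(x)=m_l^{-1}\log\mathbb E\,e^{m_lf_l(x+\sqrt{d_l}z)},\qquad \mathsf R_{m,d}[f]=f_{-1}(0),$$
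where the step $l=0$ is an ordinary expectation. Let $T=\sum d_l$, and let $\gamma$ take the values $m_0,\dots,m_k$ on consecutive intervals of lengths $d_0,\dots,d_k$. The control representation [16] states that
$$\mathsf R_{m,d}[f]=\sup_y\mathbb E\Big[f\Big(B_T+\int_0^T\gamma y\,dt\Big)-\frac12\int_0^T\gamma|y|^2dt\Big]\tag{7}$$
in any filtration for which $B$ is Brownian. It holds for Lipschitz $f$, where one may restrict to $|y|\le\operatorname{Lip}f$, and for $f(x)=-(\kappa-x)_+^2/2c$.

A profile is described by $c=\lambda(1)$ and its slopes $-m_l$ on $[q_{l-1},q_l]$, where $0=q_{-1}\le q_0\le\dots\le q_k=1$. Then
$$\lambda(t)=\min_l(\chi_l-m_lt),\qquad \chi_l=c+m_l+\sum_{j=l}^{k-1}(m_{j+1}-m_j)(1-q_j),\tag{8}$$
and index $l$ attains the minimum on $[q_{l-1},q_l]$. Write $\Delta q_l=q_l-q_{l-1}$. Optimizing $y_1$ in (2) and using (7) gives
$$\mathcal E_\kappa(\lambda)=-2\,\mathsf R_{m,\Delta q}\big[-(\kappa-x)_+^2/2c\big].\tag{9}$$
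Both $\mathcal E_\kappa$ and $\mathcal J_Q$ are homogeneous of degree $-1$ in $\lambda$.

### A.1 The entropic part

Let $\Theta_n(x)=\max_{\omega\in\Sigma_n}\omega\cdot x$, and define
$$\mathcal S_n(\lambda,d)=\frac1n\mathsf R_{m,d}[\Theta_n]-\frac12\sum_l\chi_ld_l,\qquad \Psi(d)=\sup_{\text{couplings}}\Big\{\mathbb E[wB_T]+\frac12\int_0^T\gamma r\,dt\Big\}.$$

**Lemma 4.** *We have*
$$\tfrac12\mathcal J_Q(\lambda)=\sup_d\Big\{\Psi(d)-\frac12\sum_l\chi_ld_l\Big\}.\tag{10}$$
*There are $\varepsilon_n\to0$, depending only on the template, such that for every profile*
$$\Big|\sup_d\mathcal S_n(\lambda,d)-\tfrac12\mathcal J_Q(\lambda)\Big|\le\varepsilon_n\big(2/c+4m_k/c^2\big).$$
*Both suprema over $d$ may be restricted to $T\le4/c^2$.*

*Proof.* Fix a coupling and $d$, and let $l(t)$ index the interval containing $t$. By (8), the quantity maximized in (10) is
$$\int_0^T\Big[\sigma-\tfrac12\big(\chi_{l(t)}-m_{l(t)}r\big)\Big]dt\le\int_0^T\big[\sigma-\tfrac12\lambda(r)\big]dt\le\frac12\int_0^\infty\frac{\sigma^2}{\lambda(r)}\,dt.$$

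For the converse, fix $T'<\infty$ and a nonvanishing deterministic step function $b$ equal to $1$ after $T'$. The process $\int b\,dB$, run on the clock $\int b^2dt$, defines another coupling. Split $[0,T']$ into consecutive intervals $I_l$ on which $r\in[q_{l-1},q_l]$, and take $d_l=\int_{I_l}b^2$. The new coupling has value $\int_0^{T'}[b\sigma-\frac12b^2\lambda(r)]\,dt$. Letting $b\to\sigma/\lambda(r)$ in $L^2[0,T']$ and then $T'\to\infty$ proves (10).

Next, in (7) for $f=\Theta_n$, first choose a random $\omega\in\Sigma_n$ and then optimize $y$. The optimum is $y_t=\mathbb E[\omega\mid\mathcal F_t]$, so
$$\frac1n\mathsf R_{m,d}[\Theta_n]=\sup_\omega\frac1n\Big\{\mathbb E[\omega\cdot B_T]+\frac12\int_0^T\gamma\,\mathbb E\big|\mathbb E[\omega\mid\mathcal F_t]\big|^2dt\Big\}.\tag{11}$$
Both (11) and $\Psi(d)$ are at most $\sqrt T+\frac12\sum m_ld_l$. Since $\chi_l\ge c+m_l$, values $T>4/c^2$ are worse than $d=0$.

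Either functional changes by at most $\varepsilon(\sqrt T+m_kT)$ when weights of unit mean square are replaced by others of unit mean square at root-mean-square distance $\varepsilon$. It therefore suffices to pass between the two problems with a uniform error $\varepsilon_n\to0$. Choose Markov kernels on the set of populations that tend to the identity and map the fractions of $\bar w^n$ to $(g_s)$.

Given $\omega$, draw a uniform coordinate $I$ at time $0$, and draw $s$ from the population of $I$ using the kernel. The process $B^I$ is Brownian. The law of $\omega_I$ given $s$ does not depend on the choice of $\omega$, and it tends to $Q_s$ in $W_2$. With extra randomness we obtain a coupling in which $w$ is close to $\omega_I$.

Given a coupling, attach to each coordinate $i$ an independent copy $(B^i,w_i)$, conditioned on a label drawn from the population of $i$ using the kernel. The average over $i$ of their values is the value of the coupling. By the law of large numbers in $W_2$, the vector $(w_i)$ has mean squared distance $o(n)$ from $\Sigma_n$. This error depends only on the law of $(w_i)$, which is the same for all couplings. ∎

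### A.2 The energetic part

**Lemma 5.** *For every profile, every $\kappa\in\mathbb R$ and every $\eta>0$,*
$$\frac1{\alpha_0(\kappa)}\le\lambda(0)\,\mathcal E_\kappa(\lambda)\le2\log\frac1{H(\kappa)},\qquad \mathcal E_{\kappa+\eta}(\lambda)\le\big(1+\eta\sqrt{\alpha_0(\kappa)}\big)^2\mathcal E_\kappa(\lambda).$$
*In particular, $\alpha_c$ is right-continuous in $\kappa$.*

*Proof.* Normalize $\lambda(0)=1$, so that $\nu$ is a probability measure. Every admissible $y$ satisfies $(\kappa-B_1)_+^2\le\int y^2d\nu$, which gives the lower bound. Adding the constant $\eta$ to $y$ gives $\sqrt{\mathcal E_{\kappa+\eta}}\le\sqrt{\mathcal E_\kappa}+\eta$, and hence the last inequality.

The Föllmer drift [23] of the normal law conditioned on $[\kappa,\infty)$ is an adapted process $\phi$ with
$$B_1+\int_0^1\phi\,dt\ge\kappa,\qquad \mathbb E\int_0^1\phi^2dt=2\log\frac1{H(\kappa)}.$$
Concavity gives $1-\lambda(t)\le t$. Hence the control
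$$y_t=\phi_{1-\lambda(t)}\quad(t<1),\qquad y_1=\frac1c\int_{1-c}^1\phi\,dt$$
is adapted. It satisfies $\int y\,d\nu=\int\phi\,dt$ and $\int y^2d\nu\le\int\phi^2dt$. ∎

**Lemma 6.** *Let $\kappa\ge0$. There is $C=C(\kappa)$ such that, for every $\delta\in(0,1]$ and every profile,*
$$\int_0^{1-\delta}\frac{dt}{\lambda(t)}\ge\big(\alpha_0-C\delta^{1/(1+\theta)}\big)\,\mathcal E_\kappa(\lambda).$$

*Proof.* We may assume that $\delta$ is small and $\lambda(0)=1$. Put $\ell(t)=\lambda(1-t)$ and $F=1/\ell-1\ge0$. Then $F$ is nonincreasing, and $t/\ell(t)$ is nondecreasing by concavity. Take a small $\tau$ with $\delta\le\sqrt\tau$.

Write
$$\xi=(\kappa+3\sqrt\tau-B_{1-\tau})_+=\mathbb E\xi+\int_0^{1-\tau}\phi\,dB.$$
Here $\phi_t=-\mathbb P(\xi>0\mid\mathcal F_t)$, so $\mathbb E\phi_t^2\le\mathbb P(\xi>0)$. The martingale $y_t=\mathbb E\xi+\int_0^{t\wedge(1-\tau)}(\phi/\lambda)\,dB$ satisfies $\int y\,d\nu=\xi$. Its cost is
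$$(\mathbb E\xi)^2+\int_0^{1-\tau}\frac{\mathbb E\phi_t^2}{\lambda(t)}\,dt\le\mathbb E\xi^2+\mathbb P(\xi>0)\int_\tau^1F.$$

Apply Lemma 5 at margin $-3$ on the rescaled interval $[1-\tau,1]$. It gives a control $y'$, independent of $\mathcal F_{1-\tau}$, that steers $B_1-B_{1-\tau}$ above $-3\sqrt\tau$ at cost at most $\tau/(100\ell(\tau))$. The sum $y+y'$ is admissible in (2). By Cauchy–Schwarz, its cross term $2\,\mathbb E\xi\;\mathbb E\int y'd\nu$ is $O(\sqrt\tau)$.

We have $\mathbb E\xi^2=1/\alpha_0+O(\sqrt\tau)$ and $\mathbb P(\xi>0)=H(-\kappa)+O(\sqrt\tau)$. Put $\alpha=\alpha_0-C\sqrt\tau\le2$ with $C$ large. Then
$$\int_0^{1-\delta}\frac{dt}\lambda-\alpha\,\mathcal E_\kappa(\lambda)\ \ge\ \sqrt\tau+\int_\delta^1F-\theta\int_\tau^1F-\frac{\tau}{50\,\ell(\tau)}.\tag{12}$$

If $\theta=1$, take $\tau=2\delta$. Then $\int_\delta^\tau F\ge\frac\tau2(1/\ell(\tau)-1)$, so the right side of (12) is nonnegative.

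If $\theta<1$, take $\sqrt\tau=e^2\delta^{1/(1+\theta)}$, so that $\tau\le\delta$. Let $b=\delta/\ell(\delta)\in[\delta,1]$. We have $1/\ell(t)\le b/t$ for $t\le\delta$, and the reverse inequality for $t\ge\delta$. In particular $\int_\delta^1F\ge\int_\delta^b(b/t-1)\,dt$. The right side of (12), divided by $b$, is therefore at least
$$\frac{\sqrt\tau}b+(1-\theta)\log\frac b\delta-\theta\log\frac\delta\tau-2\ \ge\ (1+\theta)\log\sqrt\tau-\log\delta-2\ \ge\ 0.$$
The first inequality uses $x\ge(1-\theta)\log x$ at $x=\sqrt\tau/b$. ∎

### A.3 Free energy at positive temperature

This section follows the scheme of [9]. We give the proofs because our configuration spaces are not covered there.

A *path* is a bounded nondecreasing function from $[0,1)$ to $[0,\infty)$. Paths named $q$ are at most $1$. A *step path* takes the value $p_l$ on $[m_l,m_{l+1})$, where $0=m_0<\dots<m_{k+1}=1$. Let $U$ be smooth with $U'$ compactly supported. Put $S_\mu=(Aw)_\mu$ and
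$$Z(\Sigma)=\operatorname*{av}_{w\in\Sigma}e^{\sum_\mu U(S_\mu)},\qquad\Lambda_n(x)=\log\operatorname*{av}_{\omega\in\Sigma_n}e^{\omega\cdot x},\qquad U_q(x)=\log\mathbb Ee^{U(x+\sqrt{1-q_k}z)}.$$
For step paths define
$$\Phi_n(p)=\frac1n\mathsf R_{m,\Delta p}[\Lambda_n]-\frac{p_k}2,\qquad\mathcal G(q)=\mathsf R_{m,\Delta q}[U_q].$$
Brackets denote Gibbs averages, superscripts denote replicas, and $R_{12}=w^1\cdot w^2/N$.

#### Cascades

Let $(v_a)_{a\in\mathbb N^k}$ be the Ruelle cascade with parameters $m_1,\dots,m_k$, and let $a\wedge a'$ be the length of the common prefix. Let $X^p(a)$ be a Gaussian vector field whose coordinates are independent with covariance $p_{a\wedge a'}$. We use the following standard facts, in which $f$ has bounded first and second derivatives.

- **(C1)** Given the root component $x$ of $X^p$, the variable $\log\sum_av_ae^{f(X^p(a))}$ has mean $f_0(x)$ and variance bounded in terms of $m$ alone [24, Theorem 2.9 and its proof].
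- **(C2)** Sample two leaves with weights proportional to $v_ae^{f(X^p(a))}$, and average over all randomness. Then $a^1\wedge a^2=l$ has probability $m_{l+1}-m_l$. Given this event, the two fields are the endpoints of two copies of the optimal diffusion in (7), which agree until time $p_l$ and then evolve independently [25].
- **(C3)** An overlap array satisfying the Ghirlanda–Guerra identities is nonnegative, and its law is determined by the quantile function $q$ of $R_{12}$. Off the diagonal, it is the limit in law of the cascade arrays $q^j_{a\wedge a'}$ for any step paths $q^j\to q$ in $L^1$ [24, Chapter 2].
- **(C4)** On $\{1,\dots,K\}^k$, take Gibbs weights proportional to $\exp\sum_lm_l^{-1}\sqrt{2\log K}\,z_{a_1\dots a_l}$. As $K\to\infty$ through powers of two, the prefix array of sampled leaves converges in law to that of the cascade [26].

Fact (C2) has two consequences. First, if $f$ is a sum over disjoint groups of coordinates, the groups are independent for one replica, and independent for two replicas given $a^1\wedge a^2$. Second,
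$$\mathbb E\big[\nabla f(X^p(a^1))\cdot\nabla f(X^p(a^2))\,\big|\,a^1\wedge a^2=l\big]=\pi(p_l),\qquad\pi(t)=\mathbb E|y_t|^2,$$
where $y$ is the optimal control. This control is a martingale whose volatility is the Hessian of the value function. Differentiating (C1) bounds that Hessian uniformly in $m$. So $\pi$, extended as a constant after $p_k$, is nondecreasing, bounded and Lipschitz, with constants depending only on the dimension and the derivative bounds of $f$.

Along a segment of step paths, Gaussian integration by parts gives
$$\dot{\mathcal G}=-\frac12\int_0^1\dot q\,\pi(q)\quad(f=U_q),\qquad\dot\Phi_n=-\frac1{2n}\int_0^1\dot p\,\pi(p)\quad(f=\Lambda_n).\tag{13}$$
Both functionals are thus Lipschitz in $L^1$ and extend to all paths. Since $\pi(q)$ is nonnegative and nondecreasing,
$$\int_t^1q\ge\int_t^1q^*\ \text{ for all }t\quad\Longrightarrow\quad\mathcal G(q)\le\mathcal G(q^*).\tag{14}$$

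We also use a continuity principle. Consider a sequence of random probability measures, with functions $\Xi$ of one replica whose exponential moments are uniformly bounded, and uniformly bounded functions $\phi$ of two replicas. If $(\phi^{12},\Xi^1,\Xi^2,\dots)$ converges in law, then
$$\mathbb E\log\langle e^\Xi\rangle\qquad\text{and}\qquad\mathbb E\frac{\langle\phi\,e^{\Xi^1+\Xi^2}\rangle}{\langle e^\Xi\rangle^2}$$
converge to limits that depend only on the limit law. Indeed, replacing $\langle e^\Xi\rangle$ by an average over $j$ further replicas causes a uniform error $O(j^{-1/2})$, since Jensen's inequality bounds the negative moments of both.

By (C3), such limits can be *evaluated on cascades*. The margin of a new pattern is then replaced by $X^{q^j}(a)+(1-q^j_k)^{1/2}z$, with $z$ averaged inside the bracket.

#### Concavity

**Lemma 7.** *$\Phi_n$ is concave on step paths.*

*Proof.* Let a group act transitively on a finite index set, and let $f(x)=\log\sum_ie^{x_i}$. We first show that $\mathbb Ef(x)$, for $x\sim\mathcal N(0,\mathsf K)$, is concave on invariant covariances $\mathsf K$. This is due to Chen, Ho and Issa [13, Proposition 5.5]; we include a proof.

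By continuity, assume $\mathsf K$ is positive definite. Given $x$, sample $i$ with probability $\partial_if$. Let $e=\mathbf 1_i-\nabla f$ and $C=\langle ee^{\mathsf T}\rangle=\nabla^2f$. For an invariant symmetric direction $D$, put $\Gamma=\frac12(e^{\mathsf T}De-\langle e^{\mathsf T}De\rangle)$ and $D_{12}=e^1\cdot De^2$. The second derivative in direction $D$ is
$$\tfrac14\mathbb E\sum D_{ij}D_{kl}\,\partial_{ijkl}f=\mathbb E\langle\Gamma^2\rangle-\tfrac12\mathbb E\langle D_{12}^2\rangle.\tag{15}$$

The joint density of $(x,i)$ is proportional to $e^{-V}$, where $V=\frac12x^{\mathsf T}\mathsf K^{-1}x+f-x_i$ and $\nabla^2V\succeq C$. For smooth compactly supported $\psi(x,i)$, set $v=\nabla\psi-\langle\nabla\psi\rangle$ and $\nabla^*v=\nabla V\cdot v-\operatorname{div}v$. The matrix $\nabla v-\langle\nabla v\rangle$ is symmetric, and differentiating $\langle v\rangle=0$ gives $\langle\nabla v\rangle=-\langle ve^{\mathsf T}\rangle$. With $b_{12}=v^1\cdot e^2$, integration by parts yields
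$$\mathbb E\langle(\nabla^*v)^2\rangle=\mathbb E\big\langle\operatorname{tr}\big((\nabla v)^2\big)+v^{\mathsf T}\nabla^2V\,v\big\rangle\ge\tfrac12\mathbb E\langle(b_{12}+b_{21})^2\rangle,$$
$$\mathbb E\langle\Gamma\,\nabla^*v\rangle=-\mathbb E\langle v^{\mathsf T}CDe\rangle=-\tfrac12\mathbb E\langle(b_{12}+b_{21})D_{12}\rangle.$$
By Cauchy–Schwarz, (15) is nonpositive provided $\Gamma$ is an $L^2$ limit of functions $\nabla^*v$.

To check this, let $\phi\in L^2$ be orthogonal to all of them. Functions of $x$ alone have this property. After subtracting $\phi(x,i_0)$ for a fixed $i_0$, the remaining components solve an elliptic system with smooth coefficients, so they are smooth. Testing with $\psi=\vartheta(x)^2\phi$, for a cutoff $\vartheta$, gives
$$\mathbb E\big[\vartheta^2\operatorname{Var}(\nabla\phi\mid x)\big]\le4\,\mathbb E\big[|\nabla\vartheta|^2\operatorname{Var}(\phi\mid x)\big].$$
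Removing the cutoff shows that $\phi=\phi_1(x)+\phi_2(i)$. Now $\mathbb E[\Gamma\mid x]=0$, and $\mathbb E[\Gamma\mid i]=0$ by transitivity. So $\Gamma\perp\phi$, as required.

Apply this concavity on $\Sigma_n\times\{1,\dots,K\}^k$ to the sum of $\omega\cdot X^p(a)$ and the energy in (C4). Its covariance is affine in $p$ and invariant under rearrangements and tree automorphisms. Subtract the value at $p=0$ and let $K\to\infty$, using the continuity principle. ∎

#### Perturbation

Let $\Pi_j(w)$, $j\ge1$, be independent centred Gaussian fields with covariance $4^{-j}N^{3/4}R_{12}^j$. For a finite subset $\Sigma$ of the sphere of radius $\sqrt N$ and $x\in[0,2]^{\mathbb N}$, let
$$F(P,p,x)=\mathbb E\log\sum_av_a\operatorname*{av}_{w\in\Sigma}\exp\Big(\sum_{\mu\le P}U(S_\mu)+w\cdot X^p(a)-\frac{Np_k}2+\sum_jx_j\Pi_j(w)\Big).$$
Then $|\partial_{x_j}F|\le4^{1-j}N^{3/4}$, so the perturbation changes $F$ by $o(N)$. Let $\mathsf D_j\ge0$ be the central second difference of $F$ in $x_j$ with step $\epsilon=N^{-1/8}$.

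**Lemma 8.** *Fix the partition. Suppose $P/N$ and $p$ stay bounded, $x\in[\frac12,\frac32]^{\mathbb N}$, and $\mathsf D_j=o(N^{5/8})$ for each $j$. Then every limit of the overlap array satisfies the Ghirlanda–Guerra identities.*

*Proof.* The logarithm defining $F$ has variance $O(N)$, by (C1), the Gaussian Poincaré inequality and bounded differences in the patterns. Let $b$ be the central difference quotient of $F$ in $x_j$. By Jensen's inequality,
$$\epsilon\,\mathbb E\langle|\Pi_j-b|\rangle\le\mathbb E\log\big\langle e^{\epsilon(\Pi_j-b)}+e^{-\epsilon(\Pi_j-b)}\big\rangle\le\tfrac12\mathsf D_j+O(\sqrt N).$$
Hence $\Pi_j(w^1)$ has covariance $o(N^{3/4})$ with any bounded function of the overlaps. Integrating by parts in $\Pi_j$ and dividing by $4^{-j}x_jN^{3/4}$ gives the identity for the $j$th power of the overlap. ∎

#### Upper bound

**Proposition 9.** *For a step path $q^*$ with $q^*_k<1$,*
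$$\frac1N\mathbb E\log Z(\Sigma_N)\le\alpha\,\mathcal G(q^*)+\sup_p\Big\{\Phi_N(p)+\frac12\int pq^*\Big\}+o(1),$$
*where $p$ ranges over step paths on the same partition.*

*Proof.* With $\Sigma=\Sigma_N$, put
$$M(P)=\max_{p,x}\Big\{F(P,p,x)+\frac N2\int pq^*-2N^{3/4}\sum_j2^{-j}(x_j-1)^2\Big\}.$$
By (7), $\Phi_N(p)+\frac12\int pq^*\le\sqrt{p_k}-\frac12\int p(1-q^*)$. So for $P=O(N)$ the maximum is attained, with $p$ bounded uniformly in $N$.

It suffices to prove $M(P+1)-M(P)\le\mathcal G(q^*)+o(1)$ along every sequence $P=O(N)$. Summing over $P$ and testing the maximum at $p=0$, $x\equiv1$ then gives the claim.

Let $(p,x)$ be a maximizer for $P+1$. The derivative bound gives $|x_j-1|\le2^{-j}$, and maximality gives $\mathsf D_j=O(\sqrt N)$. Removing one pattern changes $F$ by $O(1)$, so Lemma 8 applies to the system with $P$ patterns at $(p,x)$. Pass to a subsequence along which its overlaps converge, with quantile function $q$. Evaluating on cascades gives
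$$M(P+1)-M(P)\le F(P+1,p,x)-F(P,p,x)\longrightarrow\mathcal G(q).$$
By (C2), the limit law of $R_{12}$ with $P+1$ patterns also has quantile function $q$.

Increasing $p$ on $[m_l,1)$ cannot improve the maximum. Hence, with $P+1$ patterns,
$$\mathbb E\big\langle R_{12}\mathbf 1\{a^1\wedge a^2\ge l\}\big\rangle\ge\int_{m_l}^1q^*.$$
The event has probability $1-m_l$, so the left side is at most $\int_{m_l}^1q+o(1)$. The function $t\mapsto\int_t^1q$ is concave, while $t\mapsto\int_t^1q^*$ is linear between partition points. The hypothesis of (14) follows, and $\mathcal G(q)\le\mathcal G(q^*)$. ∎

#### Lower bound

**Proposition 10.** *Fix integers $n,n'\ge1$. Let $N=nL$, $P=n'L$ and $\alpha'=n'/n$, and let $\Sigma_n^L$ be the product of $L$ copies of $\Sigma_n$. There is a path $q$ such that, for every step path $p'$,*
$$\liminf_{L\to\infty}\frac1N\mathbb E\log Z(\Sigma_n^L)\ge\alpha'\mathcal G(q)+\Phi_n(p')+\frac12\int p'q.$$

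*Proof.* *Step 1: choice of a subsequence.* Write $F_L(x)=F(P,0,x)$ for $\Sigma=\Sigma_n^L$, and take $x$ uniform on $[\frac12,\frac32]^{\mathbb N}$. The left side is at least $n^{-1}\liminf\mathbb E_x(F_{L+1}-F_L)$. These increments are uniformly bounded, by the estimates at the start of Step 3.

Integrating the second difference and using the derivative bound gives $\mathbb E_x\mathsf D_j\le8\sqrt N$. Thus $\sum_j2^{-j}\mathsf D_j\le N^{9/16}$ outside a set of $x$ of measure $o(1)$. The same holds with two patterns removed.

We can therefore choose a subsequence and points $x_L$ at which Lemma 8 applies to both systems, and along which $F_{L+1}(x_L)-F_L(x_L)$ tends to at most $\liminf\mathbb E_x(F_{L+1}-F_L)$. We may assume that both overlap arrays converge. By (C2) they have the same quantile function $q$.

*Step 2: the cavity covariance.* Put
$$K_{12}=\frac1N\sum_\mu U'(S^1_\mu)U'(S^2_\mu),\qquad V=\frac1N\sum_\mu\big(U''(S_\mu)-S_\mu U'(S_\mu)\big).$$
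Choose step paths $q^j\le q$ converging to $q$. Along a subsequence, the functions $\pi_j$ associated with $(U_{q^j},q^j)$ converge uniformly to a nondecreasing Lipschitz function $\pi$. Symmetry between patterns gives
$$\mathbb E\big\langle(K_{12}/\alpha'-\pi(R_{12}))^2\big\rangle=\mathbb E\Big\langle\prod_{\mu=1}^2\big(U'(S_\mu^1)U'(S_\mu^2)-\pi(R_{12})\big)\Big\rangle+O(1/N).$$
Remove these two patterns and evaluate on cascades. By conditional independence, the limit is $\lim_j\int(\pi_j(q^j)-\pi(q^j))^2=0$.

The same argument with one replica shows that $K_{11}$ and $V$ have vanishing variance. Along a further subsequence they tend to constants $\bar p$ and $\bar V$. Set $p=\alpha'\pi(q)$. Cauchy–Schwarz gives $p\le\bar p$. Integration by parts in $A$ gives $\mathbb E\langle K_{11}+V\rangle=\mathbb E\langle R_{12}K_{12}\rangle$, so
$$\bar p+\bar V=\int pq.\tag{16}$$

*Step 3: adding a block.* Write a configuration with $L+1$ blocks as $(w,\omega)$. Replace its perturbation by that of $w$. The covariances differ uniformly by $O(N^{-1/4})$, so Gaussian interpolation changes $F_{L+1}$ and bounded two-replica averages by $o(1)$.

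The new Gibbs measure is now the old one, with $\omega$ uniform, reweighted by $e^\Xi$, where
$$\Xi=\sum_{\mu\le P}\big[U(\sqrt{1-t}\,S_\mu+\sqrt t\,z_\mu)-U(S_\mu)\big]+\sum_{i\le n'}U(Y_i),\qquad t=\frac n{N+n}.$$
Here $z_\mu=\tilde\xi^\mu\cdot\omega/\sqrt n$, the $\tilde\xi^\mu$ are the new Gaussian coordinates, and the $Y_i$ are the margins of the new patterns.

Uniformly in $S_\mu$, each square bracket equals
$$\sqrt t\,U'(S_\mu)z_\mu+\frac t2\big(U''(S_\mu)-S_\mu U'(S_\mu)\big)$$
plus an error of conditional mean $o(t)$ and variance $O(t^2)$. The errors are conditionally independent, so their sum vanishes in $L^2$. Moreover, $\Xi$ has conditional mean $O(1)$ and is $O(1)$-Lipschitz in the new Gaussian variables. Its exponential moments are therefore bounded.

The linear terms sum to $\omega\cdot X$, where $X$ is conditionally Gaussian with covariance $(K_{12}+o(1))I_n$. By Step 2 we may evaluate on cascades with
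$$X=X^{p^j}(a)+(\bar p-p^j_k)^{1/2}z,\qquad p^j=\alpha'\pi(q^j).$$
Using (16), we obtain
$$\frac1n\big(F_{L+1}(x_L)-F_L(x_L)\big)\longrightarrow\alpha'\mathcal G(q)+\Phi_n(p)+\frac12\int pq.\tag{17}$$

*Step 4: optimality of $p$.* Let $n\varpi_j$ be the function $\pi$ associated with $(\Lambda_n,p^j)$. We may assume $\varpi_j\to\varpi$ uniformly. The $L+1$ blocks are exchangeable, so for continuous $\phi$,
$$\mathbb E\big\langle(\omega^1\cdot\omega^2/n-R_{12})\,\phi(R_{12})\big\rangle_{L+1}=0.$$
In the limit this reads $\int(\varpi(p)-q)\phi(q)=0$. Since $p$ is a continuous function of $q$, we get $\varpi(p)=q$ almost everywhere. Lemma 7 and (13), applied at $p^j$, then give
$$\Phi_n(p')\le\Phi_n(p)-\frac12\int(p'-p)\,q.$$
Together with (17), this proves the proposition. ∎

### A.4 The limit $q\to1$ and the proof of Theorem 1

#### Above capacity

Choose a profile with $\alpha\mathcal E_\kappa(\lambda)>\mathcal J_Q(\lambda)$, written with $q_{k-1}<1$. For large $\beta$, define a step path on the partition $m/\beta$ by
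$$q^*_l=q_l\quad(l<k),\qquad q_k^*=1-\frac c{\beta-m_k}.$$
By (8), $1-\int_{m_l/\beta}^1q^*=\chi_l/\beta$. Since $\Lambda_N\le\Theta_N$, Lemma 4 gives, uniformly in $p$,
$$\Phi_N(p)+\frac12\int pq^*\le\mathcal S_N(\lambda/\beta,\Delta p)\le\frac\beta2\mathcal J_Q(\lambda)+o(1).$$

Take $U=\beta u$, where $u$ is smooth and nondecreasing, equal to $-K$ below $\kappa-2\eta$ and to $0$ above $\kappa-\eta$. The Gaussian tail bound gives
$$\frac1\beta U_{q^*}(x)\le\frac{\log2}\beta-\Big(1-\frac{m_k}\beta\Big)\min\Big\{K,\frac{(\kappa-2\eta-x)_+^2}{2c}\Big\}.$$
Also $\mathcal G(q^*)/\beta=\mathsf R_{m,\Delta q^*}[U_{q^*}/\beta]$. By (9) and monotone convergence, $\limsup_\beta\mathcal G(q^*)/\beta$ is at most $-\frac12\mathcal E_\kappa(\lambda)$ plus an error that vanishes as $K\to\infty$ and $\eta\to0$.

Proposition 9 and bounded differences now give $K,\eta,\delta>0$ such that, for every sufficiently large fixed $\beta$,
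$$\log Z(\Sigma_N)\le-\beta\delta N\quad\text{with high probability.}\tag{18}$$

Suppose some $w^*$ within $\varepsilon\sqrt N$ of $\Sigma_N$ violates fewer than $\varepsilon N$ constraints. Every $w$ within $2\varepsilon\sqrt N$ of $w^*$ then has at most $(\varepsilon+4\|A\|^2\varepsilon^2/\eta^2)N$ margins below $\kappa-\eta$. By (6),
$$\frac1N\log Z(\Sigma_N)\ge-\beta K\big(\varepsilon+4\|A\|^2\varepsilon^2/\eta^2\big)-\log(3/\varepsilon).$$
Choosing $\varepsilon$ small and then $\beta$ large contradicts (18). This proves (ii).

#### Below capacity: approximate storage

**Proposition 11.** *If $\alpha<\alpha_c(\kappa,Q)$, then $\mathbb E\min_{w\in\Sigma_N}|(\kappa-Aw)_+|=o(\sqrt N)$.*

*Proof.* By Lemma 5, choose $\eta>0$ and $\alpha_1$ with $\alpha<\alpha_1<\alpha_c(\kappa+2\eta,Q)$. Fix $c\in(0,1)$. Take $U$ nondecreasing, equal to $-\eta^2/2c$ below $\kappa$ and to $0$ above $\kappa+\eta$. Then $U(x)\ge-(\kappa+2\eta-x)_+^2/2c$.

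Given a step path $q$, append the level $m_{k+1}=q_{k+1}=1$. Let $\lambda$ be the resulting profile with $\lambda(1)=c$. By (9),
$$\mathcal G(q)\ge-\tfrac12\mathcal E_{\kappa+2\eta}(\lambda).\tag{19}$$
For $d\in[0,\infty)^{k+2}$, let $p_l=d_0+\dots+d_l$ for $l\le k$. We have $\chi_l-c=1-\int_{m_l}^1q$, and the last step of the recursion adds $nd_{k+1}/2$ to $\Lambda_n$. Hence
$$\Phi_n(p)+\frac12\int pq=\frac1n\mathsf R_{m,d}[\Lambda_n]-\frac12\sum_l(\chi_l-c)d_l.$$

By (6), $\Lambda_n(x)\ge\Theta_n(x)-\varepsilon\sqrt n|x|-n\log(3/\varepsilon)$. A control with $|y|\le\sqrt n$ in (7) has an endpoint of mean norm at most $\sqrt n(\sqrt T+T)$. Taking $\varepsilon=c/4$ gives
$$\Phi_n(p)+\frac12\int pq\ge\mathcal S_n(\lambda,d)-1-\log(12/c).\tag{20}$$

Take $n$ so large that $6\varepsilon_n\le c^2$ and $n'=\lfloor\alpha_1n\rfloor>\alpha n$. Combining (19), (20), Lemma 4 and $\mathcal J_Q\ge\alpha_1\mathcal E_{\kappa+2\eta}$ gives
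$$\alpha'\mathcal G(q)+\sup_{p\le4/c^2}\Big\{\Phi_n(p)+\frac12\int pq\Big\}\ge-2-\log(12/c).$$
The left side is continuous in $q\in L^1$, so this holds for all paths. By Proposition 10,
$$\liminf_L\frac1{nL}\mathbb E\log Z(\Sigma_n^L)\ge-2-\log(12/c).$$

Jensen's inequality gives $\log Z\le\langle\sum_\mu U(S_\mu)\rangle$. So for large $L$,
$$\mathbb E\langle\mathbf 1\{S_1\le\kappa\}\rangle\le Cc\log(12/c),$$
with $C$ independent of $c$ and $n$. Reweighting by the nondecreasing function $e^{U(S_1)}$ cannot raise the mean of a nonincreasing function of $S_1$. Therefore $\mathbb E\langle(\kappa-S_1)_+^4\rangle\le\mathbb E(\kappa-z)_+^4$. By Cauchy–Schwarz,
$$\limsup_L\frac1{nL}\mathbb E\min_{w\in\Sigma_n^L}|(\kappa-Aw)_+|^2\le C\sqrt{c\log(12/c)}.$$

Finally, take $L=\lfloor N/n\rfloor$, so that $n'L\ge P$ for large $N$, and pad $\Sigma_n^L$ with zeros. Order the coordinates so that the populations agree with those of $\bar w^N$ outside a fraction that vanishes as $N\to\infty$ and then $n\to\infty$. The squared template entries are uniformly integrable. So in the same limit, every padded vector is within $o(\sqrt N)$ of $\Sigma_N$, uniformly. Use the bound on $\|A\|$, and let $N\to\infty$, $n\to\infty$ and $c\to0$, in that order. ∎

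#### Below capacity: exact storage

Let $\alpha<\alpha_c(\kappa,Q)$. By Lemma 5 there is $\eta>0$ such that, for all small $\delta$,
$$\frac\alpha{1-\delta}<\alpha_c(\kappa+3\eta,Q),\qquad\sqrt{1-\delta}\,(\kappa+3\eta)>\kappa+2\eta.$$

*Reserved synapses.* Reserve each coordinate independently with probability $\delta$. By the law of large numbers, we can fix a choice for which both parts are templates for $Q$, after rescaling by $1+o(1)$. Let $A'$ consist of the unreserved columns. With high probability, Proposition 11 gives a rearrangement $w'$ of the unreserved weights with
$$|(\kappa+2\eta-A'w')_+|=o(\sqrt N).$$
We condition on such an $A'$.

Since $\alpha_c>0$ we have $\rho>0$, so some $Q_s$ is not a point mass. The reserve therefore contains $J=\lfloor c_0\delta N\rfloor$ disjoint pairs from that population, with half-differences $b_i\in[b_-,b_+]$. The positive constants $c_0,b_\pm$ depend only on $Q$.

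Encode the choice of swapping each pair by $x\in\{\pm1\}^J$. The reserve contributes $Y+Gx$ to the margins. The matrix $G$ has independent $\mathcal N(0,2b_i^2/N)$ entries. The vector $Y$ is independent of $G$ and has independent centred Gaussian entries of variance at most $2\delta$.

*A fractional solution.* Put $e=\kappa+\eta-A'w'-Y$. Shrink the columns of $G$ to the common variance $\tau^2=2b_-^2/N$, obtaining $\tilde G$, and let
$$\Gamma=\min_{y\ge0,\,|y|=1}\ \max_{x\in\{\pm1\}^J}y\cdot(\tilde Gx-e).$$
By Gordon's inequality [22], $\mathbb E\Gamma$ can only decrease if $y\cdot\tilde Gx$ is replaced by $\tau(z'\cdot x+\sqrt J\,z\cdot y)$, with $z,z'$ independent standard Gaussian vectors. Thus
$$\mathbb E\Gamma\ge\tau J\sqrt{2/\pi}-\mathbb E\big|(e-\tau\sqrt J\,z)_+\big|\ge\sqrt N\Big(\delta/C-Ce^{-\eta^2/(C\delta)}-o(1)\Big),$$
with $C$ independent of $\delta$. For small $\delta$ this is positive and of order $\sqrt N$. As $\Gamma$ is $O(1)$-Lipschitz in the underlying standard Gaussian variables, $\Gamma>0$ with high probability.

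On this event, no hyperplane separates $\tilde G[-1,1]^J-e$ from the nonnegative orthant. Hence some $x^0\in[-1,1]^J$ satisfies $Gx^0\ge e$.

*Rounding.* We use the partial colouring lemma [20] in the following form. Given $x\in[-1,1]^j$ and vectors $v_1,\dots,v_P$ with $j\le P$, there is $x'\in[-1,1]^j$ with at least half its coordinates in $\{\pm1\}$ and
$$|v_\mu\cdot(x'-x)|\le4|v_\mu|\sqrt{\log(16P/j)}\quad\text{for all }\mu.$$
By a chi-square tail bound and a union bound, with high probability every row of $G$, restricted to any $j$ columns, has squared norm at most $C(j/N)\log(3N/j)$. This holds for all $j$ simultaneously.

Starting from $x^0$, apply the lemma repeatedly to the fractional coordinates. A round with $j$ of them changes each margin by at most $C\sqrt{j/N}\log(3N/j)$, and $j$ at least halves. The total change is at most $C\sqrt\delta\log(1/\delta)$, which is less than $\eta$ for small $\delta$. The final signs give a vector in $\Sigma_N$ whose margins are all at least $\kappa$. This proves (i). ∎

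### A.5 Comparison with the Wasserstein formula

Let $w$ be the increasing function of $B_1$ that has law $Q_s$ given $s$. For this coupling $\sigma=\rho$ on $[0,1]$, and $r(t)\ge\rho^2t$ by Cauchy–Schwarz. Therefore
$$\mathcal J_Q(\lambda)\ge\int_0^{\rho^2}\frac{dt}{\lambda(t)}\ge\frac{\rho^2}{\lambda(0)}.\tag{21}$$

**Proof of Theorem 2.** The upper bound is the value at $\lambda\equiv1$. The lower bound follows from (21) and Lemma 5.

For the two-point law, $\rho^2\sim2\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$. The limit of $N^{-1}\log|\Sigma_N|$ is the binary entropy of $\varepsilon$, which is $(1+o(1))\rho^2/2$. Each rearrangement stores the patterns with probability $H(\kappa)^P$. Markov's inequality and Theorem 1(i) give
$$\alpha_c\le(1+o(1))\frac{\rho^2}{2\log(1/H(\kappa))}.$$

For the shifted normal law, $w=\sqrt{1-\rho^2}+\rho B_1$ has $r(t)\ge t$ on $[0,1]$. Hence $\mathcal J_Q\ge\rho^2\int_0^1dt/\lambda$. Letting $\delta\to0$ in Lemma 6 gives $\alpha_c\ge\alpha_0\rho^2$. ∎

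**Proof of Theorem 3.** For (a), note that $W^2/2\le1-\rho^2\le W^2$. The first inequality follows from (5). The second follows from (21) and Lemma 6 with $\delta=1-\rho^2$; the case $\rho=1$ is covered by Theorem 2.

For (b), take $\lambda(t)=c+\min(1-t,\tau)$ with $h^2\le\tau\le\frac12$. Then $m=(0,1)$, $\chi_0=c+\tau$ and $\chi_1=c+1$. Given $d$, put
$$b=d_1+1/\tau,\qquad f(x)=\log\sum_{v\in h\mathbb Z}e^{vx-bv^2/2}.$$
Every $w\in h\mathbb Z$ satisfies $wx\le f(x)+bw^2/2$. Insert $y_t=\mathbb E[w\mid\mathcal F_t]$ into (7), approximating $f$ from below by finite sums. This gives $\Psi(d)\le\mathsf R_{m,d}[f]+b/2$. Moreover,
$$\mathsf R_{m,d}[f]=\mathbb E\log\sum_{v\in h\mathbb Z}e^{v\sqrt{d_0}z-v^2/2\tau}\le\frac{\tau d_0}2+\log\Big(1+\frac{\sqrt{2\pi\tau}}h\Big).$$
By (10), for every $c>0$,
$$\mathcal J_Q(\lambda)\le\frac1\tau+\log\frac\tau{h^2}+C.$$

By (9) and monotone convergence, as $c\to0$,
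$$\mathcal E_\kappa(\lambda)\to-2\,\mathbb E\log H(\xi/\sqrt\tau),\qquad\xi=\kappa-\sqrt{1-\tau}\,z.$$
For $x>0$ we have $-2\log H(x)\ge x^2+2\log x$. Also $\mathbb E\xi_+^2\ge1/\alpha_0-\tau$ and $\mathbb P(\xi>0)\ge H(-\kappa)$. After enlarging $C$,
$$\alpha_0\lim_{c\to0}\mathcal E_\kappa(\lambda)\ge\frac1\tau+\theta\log\frac1\tau-C.$$

Choose $\tau^{1+\theta}=e^{-2C-1}h^2$, which lies in the allowed range for small $h$. Then
$$\frac{\alpha_c}{\alpha_0}\le1-\frac1{1/\tau+\theta\log(1/\tau)-C}\le1-\frac\tau2$$
for small $h$, which proves (b). ∎
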